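# When Are Estimated Factors as Good as Observed Ones? Sharp Thresholds for Streaming Factor-Augmented Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented learning trains a model on estimated factors in place of latent ones. We determine when this substitution is harmless for *every* learning algorithm at once. Consider $d$ covariates driven by $k$ factors of strength $\lambda$, a $\beta$-smooth regression model with $\beta>1$, a warm-up of $T_0\ge\mathrm{polylog}(n)$ unlabeled samples, and $n$ labeled samples. Suppose the idiosyncratic noise has an unknown law with three independent blocks. We prove that the stream can be converted online into one that is asymptotically indistinguishable, in total variation, from a stream of rotated true factors if and only if

$$\frac{n^a}{\lambda}+\frac{(n\wedge T_0)^a\,d}{T_0\lambda^2}\to0,\qquad a=\max\Big\{\frac1\beta,\ \frac{k+4}{4\beta+2k}\Big\}.$$

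For pervasive factors ($\lambda=d$) and $\beta>2$, this is polynomially weaker than the condition $\sqrt n/d\to0$ that Bai and Ng obtained for least squares. If the noise may have arbitrary cross-sectional dependence, their condition becomes the exact threshold.

## 1 Introduction

Stochastic gradient descent (SGD) is often applied to a learned low-dimensional representation of the data. Li, Han and Yu (2026) formalize this practice as Factor-Augmented SGD (FSGD): online PCA extracts latent factors from a stream, and SGD fits a model to the extracted factors. For strongly convex objectives they bound the parameter error by $d^{-1/2}+n^{-1/3}$, up to logarithms. The first term comes from idiosyncratic noise. The second reflects a minimizer that moves as the estimated basis rotates, and it improves if the basis is frozen.

Their experiments suggest something stronger. Neural networks trained on estimated factors behave almost like networks trained on rotated true factors. An argument that follows each estimation error through the iterations needs the training dynamics to be stable, and general training dynamics are not. Existing oracle theorems for factor-augmented regression likewise treat one estimator at a time. We therefore ask:

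*When can factors estimated from a stream be treated as observed, whatever is done with them afterwards?*

We answer by comparing distributions. An estimated factor stays at distance about $\lambda^{-1/2}$ or more from its own latent factor. The whole estimated stream can nevertheless have almost the law of a stream of true factors. Our contributions are as follows.

1. **A sharp threshold.** Theorem 3.1 gives a necessary and sufficient condition on the dimension, the factor strength, the warm-up length and the sample size. It covers weak factors, including regimes where the loadings cannot be estimated consistently.

2. **An online oracle filter.** Algorithm 1 attains the threshold without knowing the loadings, the noise law or the data distribution. It leaves the labels untouched. It keeps improving the representation while its target rotation stays fixed, so the minimizer does not shift.

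3. **Guarantees for arbitrary learners.** Corollary 3.3 transfers every guarantee in probability or in distribution from true factors to estimated ones. The learner need not be convex, smooth or stable.

### 1.1 Related Works

**Oracle properties in factor models.** Bai and Ng (2006) show that factor estimation is negligible for least squares when $\sqrt n/d\to0$. Gonçalves and Perron (2014) identify the bias at the boundary. Lee et al. (2021) find a phase transition in the oracle property of a two-regime regression, and Bai and Ng (2023) study weak loadings. Fan and Gu (2024) bound the risk of empirical risk minimization over factor-augmented networks. These results concern particular procedures or risks. Ours concerns the whole experiment, in the sense of Le Cam (1986).

**Small measurement errors.** Expansions in the noise level go back at least to Chesher (1991). Evdokimov and Zeleneev (2026) use high-order expansions to correct a given smooth moment condition. The leading term of our correction is the half-Tweedie step of Hyvärinen (2024) and Liang (2025), and Liang also derives the next term. Those works control the law of one denoised observation at a known noise level. We control a whole stream while learning the loadings, the noise and the density. Our transport uses the flow of Moser (1965). Identifying noise from repeated measurements is an idea due to Kotlarski (1967).

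**Simulating samples.** Sample amplification (Axelrod et al., 2022) also seeks outputs that are close in total variation to an i.i.d. sample. Like that work, we derive lower bounds by comparing Bayes risks under a product prior. Unknown loadings couple all our observations, and we handle this with a variant of the van Trees inequality (Gill and Levit, 1995).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. The Hellinger distance is $\mathrm H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$, so that $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt n\,\mathrm H(p,q)$. The standard normal density is $\phi$. Constants $c,C>0$ depend only on $k$, $\beta$ and the model constant $L$. A square matrix is *well conditioned* if its singular values lie in $[c,C]$.

## 2 Factor Augmented Oracle Filtering

### 2.1 Factor Augmented Regression Model

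We observe $T_0$ unlabeled covariates and then $n$ labeled pairs $(x_t,y_t)$, all independent, with

$$x=Bf+u\in\mathbb R^d,\qquad (f,y)\sim p,\qquad u\text{ independent of }(f,y).$$

Here $f\in\mathbb R^k$, $y\in\mathbb R$ and $d\ge4k$. The density $p$ is taken with respect to Lebesgue measure in $f$ and a fixed $\sigma$-finite measure in $y$, so labels may be discrete.

**Assumption 2.1.** We have $B^\top B=\lambda I_k$ for a known $\lambda\in[1,d]$. Also $\mathbb Eu=0$, $\|u\|_{\psi_2}\le L$, and $\Sigma_f:=\mathbb Eff^\top\succeq I_k/L$.

The setting of Li, Han and Yu is $\lambda=d$. The next condition is imposed only where stated.

**Assumption 2.2 (Three blocks).** The coordinates are split into three known blocks of size at least $d/4$, with coordinate projections $\Pi_1,\Pi_2,\Pi_3$. The vectors $\Pi_bu$ are independent, and $B^\top\Pi_bB\succeq\lambda I_k/L$.

Dependence within a block is unrestricted.

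Fix $\beta>1$ and let $\ell=\lceil\beta\rceil-1$. Spatial derivatives are always taken in $f$. Put

$$[g]_\beta(f)=\sum_{j=1}^{\ell}|\nabla^jg(f)|+\sup_{0<|v|\le1}\frac{|\nabla^\ell g(f+v)-\nabla^\ell g(f)|}{|v|^{\beta-\ell}},\qquad w=1+|f|+|y|.$$

**Assumption 2.3 (Smoothness).** We have $p>0$, $[\log p(\cdot,y)]_\beta(f)\le Lw^L$, and $\mathbb E\exp(w^{1/L})\le L$.

For $\beta>2$, this implies the same assumption for $\beta=2$ with a larger $L$.

Our main example is the model $y=\mathcal M(f)+\varepsilon$ with $\varepsilon\sim N(0,1)$. Let $\mathcal P_\beta$ consist of the densities $e^{g(f)}\phi(y-\mathcal M(f))$ with $\Sigma_f\succeq I_k/L$ and

$$|g|+[g]_\beta+|\mathcal M|+[\mathcal M]_\beta\le L(1+|f|)^L,\qquad g(f)\le L-|f|/L.$$

This class satisfies Assumption 2.3 with a larger constant.

Let $p_R$ be the law of $(Rf,y)$. A *filter* is a randomized rule whose $t$-th output, a point of $\mathbb R^k\times\mathbb R$, depends only on the warm-up and the first $t$ labeled pairs. A sequence of filters has the **oracle property** if, uniformly over the model,

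$$\mathrm{TV}\Big(\text{law of the }n\text{ outputs},\ \int p_R^{\otimes n}\,dR\Big)\to0. \tag{1}$$

The integral is over Haar measure on the orthogonal group, since the data determine the factors at best up to rotation.

### 2.2 Online Calibration

Put $V=\lambda^{-1/2}B$, $\bar x=\lambda^{-1/2}x$, and

$$\sigma(t)^2=\frac1\lambda+\frac d{t\lambda^2},\qquad\bar\sigma=\sigma(T_0).$$

We will see that $\sigma(t)$ is the noise level of a factor estimate when the loadings are learned from $t$ samples.

The filter has two modes. The *plain mode*, for $\beta\le2$, takes $\Pi_1=I_d$ and has no other blocks. The *corrected mode*, for $\beta>2$, uses Assumption 2.2. Undefined estimators are set to zero.

**Pilot.** Let the columns of $\bar X$ be the first $t=\lfloor T_0/2\rfloor$ warm-up vectors $\bar x$. Let $W$ hold the $k$ leading eigenvectors of $\bar X^\top\bar X$ with its diagonal deleted, as in Abbe, Fan and Wang (2022). Define

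$$Q_0=\bar XW/\sqrt t,\qquad S_0=Q_0^\top V,\qquad R=(S_0S_0^\top)^{-1/2}S_0,$$

with $R=I$ if $S_0$ is singular. The rotation $R$ is unknown, but it never changes.

**Calibration.** Cut a fresh batch of $t\ge T_0/2$ covariates into three nearly equal parts, and let $\langle\cdot\rangle_i$ denote the average over part $i$.

1. Set $Q=\langle\bar x\bar x^\top Q_0\rangle_1$ and $z_b=Q^\top\Pi_b\bar x$. Then $z_b=S_bf+\xi_b$, where $S_b=Q^\top\Pi_bV$ and $\xi_b=\lambda^{-1/2}Q^\top\Pi_bu$.

2. For $i=2,3$, regress $\bar x$ on $z_1$ using instruments:
$$\hat D_i=\sum_{(\Pi,v)}\Pi\,\langle\bar xv^\top\rangle_i\,\langle z_1v^\top\rangle_i^{-1}.$$
In plain mode the only pair is $(I_d,z_1)$. In corrected mode the pairs are $(\Pi_1+\Pi_3,z_2)$ and $(\Pi_2,z_3)$.

3. Let $\hat M=Q_0^\top\hat D_2$, and let $\hat\Gamma$ be the symmetric part of $\hat D_2^\top\hat D_3$. The factor estimate for a new covariate is
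$$\hat f=\hat Gz_1,\qquad\hat G=(\hat M\hat\Gamma^{-1}\hat M^\top)^{-1/2}\hat M.$$

4. In corrected mode, for $\{b,b'\}=\{2,3\}$, put
$$\hat e_b=z_1-\langle z_1z_{b'}^\top\rangle_2\langle z_bz_{b'}^\top\rangle_2^{-1}z_b.$$
For $2\le j\le\ell$, estimate the $j$-th cumulant tensor of $\xi_1$ by the empirical joint cumulant of $(\hat e_2,\hat e_3,\dots,\hat e_3)$ on part 2. Convert these cumulants to moments, taking the mean to be zero. Apply $\hat G^{\otimes j}$ and project onto the ball of radius $C\sigma(t)^j$. Call the result $\hat m_j$.

These steps can be carried out with $O(d)$ running sums.

**Proposition 2.4 (Calibration).** *Let Assumptions 2.1 and 2.3 hold, and also Assumption 2.2 in corrected mode. Suppose $\bar\sigma\le c$ and $T_0\ge C$, and put $\sigma=\sigma(t)$. There are a pilot event $\mathcal E_0$ and an event $\mathcal E\subset\mathcal E_0$, determined by the pilot and the batch, with $\mathbb P(\mathcal E_0^c)\le C/T_0$ and $\mathbb P(\mathcal E_0\setminus\mathcal E)\le C/t$. On $\mathcal E$, a new observation satisfies*

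$$\hat f=ARf+\xi,\qquad\|A-I\|\le\tfrac12,\qquad\|\xi\|_{\psi_2}\le C\sigma,$$

*where, given the past, $A$ is fixed and $\xi$ is centered and independent of $(f,y)$. In plain mode,*

$$\mathbb E\big[\|A-I\|;\mathcal E\big]\le C(\bar\sigma t^{-1/2}+\sigma^2).$$

*In corrected mode, if $m=(m_j)_{j=2}^\ell$ are the conditional moment tensors of $\xi$, then*

$$\mathbb E\big[\|A-I\|+|\hat m-m|;\mathcal E\big]\le C\bar\sigma t^{-1/2}.$$

### 2.3 The Oracle Filter

The noise $\xi$ slightly spreads out the law of the factors. In corrected mode we undo this by a small transport.

Fix a smooth kernel $\kappa$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $\kappa_\sigma=\sigma^{-k}\kappa(\cdot/\sigma)$. Let $\chi=\chi_0(\sigma^{2c_0}(|f|^2+y^2))$, where $c_0>0$ is small and $\chi_0$ is smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For a density $p$ and tensors $m$, define

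$$J=\chi\sum_{j=2}^{\ell}\frac{(-1)^j}{j!}\,m_j\big[\nabla^{j-1}(\kappa_\sigma*p)\big],\qquad\pi_s=p+(1-s)\operatorname{div}J. \tag{2}$$

The bracket contracts the last $j-1$ indices. Let $\mathcal T_{p,m}$ be the time-one map of the equation $\dot f=J/\pi_s$, with $y$ held fixed. To leading order, it moves $f$ by $\frac12m_2\nabla\log p$.

**Proposition 2.5 (Transport).** *Let $p$ and $\hat p$ satisfy Assumption 2.3. Let $\tilde p$ be the law of $(Af+\xi,y)$, where $(f,y)\sim p$, $\|A-I\|\le\frac12$, and $\xi$ is centered and independent of $(f,y)$. Suppose $\|\xi\|_{\psi_2}\le C\sigma$ and $\sigma\le c$. If $\beta\le2$, then*

$$\mathrm H(\tilde p,p)\le C(\|A-I\|+\sigma^\beta).$$

*If $\beta>2$, $m_j=\mathbb E\xi^{\otimes j}$ and $|\hat m_j|\le C\sigma^j$, then the image of $\tilde p$ under $\mathcal T_{\hat p,\hat m}$ satisfies*

$$\mathrm H\big((\mathcal T_{\hat p,\hat m})_\#\tilde p,\,p\big)\le C\big\{\|A-I\|+|\hat m-m|+\sigma^\beta+\sigma^2\,\mathrm H(\hat p,p)^{1-2/\beta}\big\}.$$

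The filter needs no deconvolution to obtain $\hat p$. Its earlier outputs already look like true factors, so it feeds them to a density estimator designed for noise-free data.

**Algorithm 1: Oracle filter**

*Stage I: Warm-up.* Compute $Q_0$ from the first half of the warm-up, and calibrate on the second half. Initialize $\hat p$ at any member of the model class.

*Stage II: Joint calibration and filtering.* Epoch $i=0,1,\dots$ consists of the labeled indices $2^i\le t<2^{i+1}$.

1. For each $t$ in the epoch, compute $\hat f_t$ with the current calibration.
2. Output $(\hat f_t,y_t)$ in plain mode. In corrected mode, output $\mathcal T_{\hat p,\hat m}(\hat f_t,y_t)$, using the value of $\sigma$ for the current calibration.
3. At the end of the epoch, if $2^i\ge T_0$, switch to the calibration computed from this epoch's covariates.
4. In corrected mode, refit $\hat p$ on this epoch's outputs.

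After the warm-up, each covariate is read once. The filter stores $O(d)$ numbers besides the state of the low-dimensional density estimator.

## 3 The Oracle Property

Define

$$r_a=\frac{n^a}{\lambda}+\frac{(n\wedge T_0)^a\,d}{T_0\lambda^2}.$$

**Theorem 3.1 (Sharp threshold).** *Fix $k$, $\beta>1$ and a sufficiently large $L$, and let $p$ range over $\mathcal P_\beta$. Put*

$$a=\max\Big\{\frac1\beta,\ \frac{k+4}{4\beta+2k}\Big\}.$$

*Let $n\to\infty$, with $d,\lambda,T_0$ depending on $n$ and $T_0\ge(\log n)^{2/a}$.*

*(i) Under Assumptions 2.1 and 2.2, a filter with the oracle property exists if and only if $r_a\to0$.*

*(ii) Under Assumption 2.1 alone, such a filter exists if $r_{a\vee1/2}\to0$. This condition is also necessary whenever $\beta\le2$ or $d=O(T_0\lambda)$.*

For pervasive factors, the necessary and sufficient conditions are as follows.

| Idiosyncratic noise | $1<\beta\le2$ | $\beta>2$ |
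|---|---|---|
| Arbitrary dependence | $d\gg n^{1/\beta}$ | $d\gg n^{1/2}$ |
| Three independent blocks | $d\gg n^{1/\beta}$ | $d\gg n^{(k+4)/(4\beta+2k)}$ |

For weak factors with $T_0\le n$, part (i) requires exactly $\lambda\gg n^a$ and $T_0\gg(d/\lambda^2)^{1/(1-a)}$. The latter is automatic when $\lambda\ge\sqrt d$. By comparison, consistent estimation of the loading space needs more than $d/\lambda$ samples (Cai, Ma and Wu, 2013).

Sufficiency follows from a finite-sample bound that holds for general labels.

**Theorem 3.2 (Guarantee for the filter).** *Let $\mathcal P$ be a rotation-invariant class satisfying Assumption 2.3, and let Assumption 2.1 hold. If $\beta\le2$, put $a=1/\beta$.*

*If $\beta>2$, suppose also that Assumption 2.2 holds. Suppose the density estimator takes values in $\mathcal P$ and, on $t$ noise-free samples, satisfies $\sup_{p\in\mathcal P}\mathbb E\,\mathrm H(\hat p,p)\le Lt^{-\gamma}$ for some $\gamma\in(0,\frac12]$. Put $a=\frac12-\gamma(1-\frac2\beta)$.*

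*Then for every $p\in\mathcal P$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{TV}\big(\text{law of the outputs given the pilot},\ p_R^{\otimes n}\big)\le\delta:=C\Big\{r_a^{(\beta\wedge2)/2}+\bar\sigma\log(2n)+\frac1{T_0}\Big\}.$$

*If all output factors are multiplied by one independent Haar matrix, the distance in (1) is at most $\delta$.*

**Corollary 3.3 (Arbitrary learners).** *Run any randomized learner on the outputs. It can be coupled with the same learner run on $n$ i.i.d. samples from $p_R$ so that the two training trajectories are identical with probability at least $1-\delta$. If test covariates are encoded by the last calibration $\hat f$, the expected test losses differ by at most $C\delta$ for every loss with values in $[0,1]$.*

**Remark 3.4.** The corollary covers deep networks, any optimizer and any number of passes over the outputs. It also transfers the $\sqrt n$ central limit theorem for averaged SGD (Polyak and Juditsky, 1992) whenever that theorem holds for true factors. Neither a $d^{-1/2}$ floor nor a drift term then appears.

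Suppose, for example, that $(f,y)$ is centered Gaussian with well-conditioned covariance. The sample covariance with clipped eigenvalues gives $\gamma=1/2$, and $\beta$ is arbitrary. With pervasive factors and three independent blocks, $d\ge n^\epsilon$ therefore suffices for any fixed $\epsilon>0$.

**Remark 3.5.** The correction cannot be omitted. For standard Gaussian $f$ and $u$, projection on the true loadings gives $V^\top\bar x\sim N(0,(1+1/\lambda)I_k)$. This is distinguishable from the law of $f$ unless $\sqrt n/\lambda\to0$.

Necessity follows from a bound that applies even to offline procedures with unlimited memory.

**Theorem 3.6 (Lower bound).** *Take $\mathcal P_\beta$, $L$ and $a$ as in Theorem 3.1. Let $n\to\infty$, with any $T_0\ge0$. For every sequence of randomized maps of the entire data set, the worst-case distance in (1) stays bounded away from zero in each of these cases:*

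*(i) Assumptions 2.1 and 2.2 are imposed, and $\liminf n^a\sigma(T_0+n)^2>0$. This holds even if $u\sim N(0,I_d)$ is known.*

*(ii) Only Assumption 2.1 is imposed, and $\liminf\sqrt n/\lambda>0$.*

## 4 Conclusion

Whether estimated factors can replace observed ones has an answer that does not depend on the learner. Above the threshold, one online filter makes every downstream procedure behave as it would on true factors. Below it, no filter does. The threshold separates two requirements: the factors must be strong enough for the sample size, and the warm-up must be long enough for the first outputs.

## 5 Limitations

The samples are independent over time, and $k,\beta,\lambda,L$ are known. Assumption 2.3 excludes factor densities with hard boundaries, such as uniform ones.

One regime is left open: arbitrary noise dependence with $\beta>2$ and $d\gg T_0\lambda$. There we prove that $r_{1/2}\to0$ is sufficient and that $r_a+\sqrt n/\lambda\to0$ is necessary.

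The pilot stores half of the warm-up. For $\mathcal P_\beta$ with $\beta>2$, our density estimator stores an epoch of low-dimensional outputs and is not claimed to run in polynomial time.

Finally, total variation does not transfer unbounded moments, and the filter does not remove the noise in an individual test covariate.

# Appendices

## A Proofs

The symbol $\mathsf w$ denotes a weight $Cw^C$, whose constants may change from line to line. Under Assumption 2.3, such weights have bounded moments of every order.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Good batches).** *Collect $t$ factors in $F\in\mathbb R^{t\times k}$ and their noise vectors in $U\in\mathbb R^{d\times t}$. Fix a bounded number of matrices $P\in\mathbb R^{d\times k}$ and a small constant $c_1$. With probability at least $1-C/t$,*

$$\|F^\top F/t-\Sigma_f\|+\max_i|f_i|^2/t\le c_1,\qquad\|U\|\le C\sqrt{d+t},$$

$$\|P^\top U\|\le C\|P\|\sqrt t,\qquad\|\operatorname{offdiag}(U^\top U)\|\le C(t+\sqrt{td}).$$

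*Proof.* The first bound follows from fourth moments and Markov's inequality. For unit vectors $v,v'$, the variable $v'^\top Uv$ has sub-Gaussian norm at most $C$. A union bound over $1/4$-nets gives the next two bounds.

For the last bound, let $U'$ be an independent copy of $U$. Decoupling and Gaussian comparison (Vershynin, 2018, Sections 6.1–6.2) give, for $|\theta|\le c$,

$$\mathbb E\exp\Big(\theta\sum_{i\ne j}v_iv_j\,u_i^\top u_j\Big)\le\mathbb E\exp\big(4\theta\,(Uv)^\top U'v\big)\le e^{C\theta^2d}.$$

The sum therefore exceeds $C(\sqrt{ds}+s)$ in absolute value with probability at most $2e^{-s}$. Take $s=Ct$ and a union bound over a net. ∎

**Lemma A.2 (Interpolation).** *Let $p,\hat p$ satisfy Assumption 2.3. For $1\le|\alpha|\le j\le\ell$,*

$$\big\|\mathsf w\,(\partial^\alpha\hat p/\hat p-\partial^\alpha p/p)\big\|_{L^2(p)}\le C\,\mathrm H(\hat p,p)^{1-j/\beta}.$$

*Proof.* Put $\Delta=\sqrt{\hat p}-\sqrt p$ and $b_\mu=\partial^\mu\sqrt p/\sqrt p$, and define $\hat b_\mu$ likewise. These ratios are bounded by $\mathsf w$, and

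$$\sqrt p\,(\hat b_\mu-b_\mu)=\partial^\mu\Delta-\hat b_\mu\Delta.$$

By the Leibniz rule, $\partial^\alpha p/p$ is a quadratic polynomial in the $b_\mu$. It therefore suffices to bound $\|\mathsf w\,\partial^\mu\Delta\|_{L^2}$ for $|\mu|\le j$.

Fix $y$ and a unit cube $I$, and divide $I$ into cubes of side $h$. On each small cube, approximate $\Delta$ by its Taylor polynomial and use the equivalence of norms on polynomials of degree $\ell$. This gives

$$\|\partial^\mu\Delta\|_{L^2(I)}\le C\big(h^{-|\mu|}\|\Delta\|_{L^2(I)}+h^{\beta-|\mu|}\|\Delta\|_{C^\beta(I)}\big).$$

Optimizing over $h$ and using $\|\Delta\|_{L^2(I)}\le\|\Delta\|_{C^\beta(I)}$, we obtain

$$\|\partial^\mu\Delta\|_{L^2(I)}\le C\|\Delta\|_{L^2(I)}^{1-j/\beta}\|\Delta\|_{C^\beta(I)}^{j/\beta}.$$

Both log-densities have gradient at most $\mathsf w$, so

$$\|\Delta\|_{C^\beta(I)}^2\le\mathsf w\sup_I(p+\hat p)\le\int_I\mathsf w\,(p+\hat p)\,df.$$

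Square the interpolation bound, insert the weight, sum over $I$ and integrate over $y$. Hölder's inequality bounds the result by

$$\|\Delta\|_{L^2}^{2-2j/\beta}\Big(\int\mathsf w\,(p+\hat p)\Big)^{j/\beta}\le C\,\mathrm H(\hat p,p)^{2-2j/\beta}.\qquad∎$$

**Lemma A.3 (Noise-free estimation).** *There is an estimator with finitely many values in $\mathcal P_\beta$ whose Hellinger risk on $t$ noise-free samples is at most $Ct^{-\beta/(2\beta+k)}$.*

*Proof.* Two members of the class satisfy

$$\mathrm H(p,p')\le C\big\|e^{-|f|/(2L)}(|g-g'|+|\mathcal M-\mathcal M'|)\big\|_{L^2(df)}.$$

On the unit cube centered at $v\in\mathbb Z^k$, approximate $g$ and $\mathcal M$ uniformly to accuracy $\epsilon e^{|v|/(4L)}$. The resulting Hellinger error is at most $C\epsilon$.

A $C^\beta$ ball of radius $\varrho$ on a unit cube has uniform $\eta$-entropy at most $C(\varrho/\eta)^{k/\beta}$ (Kolmogorov and Tikhomirov, 1959). Here $\varrho$ is polynomial in $|v|$. Summing over $v$ shows that the Hellinger $\epsilon$-entropy of $\mathcal P_\beta$ is at most $C\epsilon^{-k/\beta}$.

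We now use the Le Cam–Birgé theorem (Birgé, 1983). If a class has an $\epsilon$-net of log-cardinality at most $t\epsilon^2$, and $t\epsilon^2\ge1$, then some estimator with values in the net has squared Hellinger risk at most $C\epsilon^2$. Take $\epsilon=Ct^{-\beta/(2\beta+k)}$. ∎

### A.2 Proof of Proposition 2.4

Let $\Sigma_u=\mathbb Euu^\top$. Apply Lemma A.1 to the pilot and to each part of the batch. For the matrices $P$, take those among $\Pi_bV$, $\Sigma_uV$, $Q_0$, $\Sigma_uQ_0$ and $\Pi_bQ$ that are determined by earlier data. We work on the resulting good events. Moments of an average are computed conditionally on earlier data, before restricting to that part's own good event.

Call $P$ *$\varsigma$-admissible* if $\|P\|\le C\sqrt\lambda\,\varsigma$ and $\|P^\top\Pi_bV\|\le C$ for all $b$. On a good batch of size comparable to $t$, write $\bar X=VF^\top+\lambda^{-1/2}U$. Lemma A.1 shows that

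$$\Pi\bar XW/\sqrt t\ \text{ is }\sigma(t)\text{-admissible whenever }\|W\|\le C, \tag{3}$$

for any sum $\Pi$ of block projections. The matrix $W$ may depend on the batch.

**Step 1: The pilot.** Deleting the diagonal at most doubles the operator norm. So, with $t=\lfloor T_0/2\rfloor$,

$$\big\|\operatorname{offdiag}(\bar X^\top\bar X)/t-FF^\top/t\big\|\le c_1+C\lambda^{-1/2}+C\lambda^{-1}\big(1+\sqrt{d/t}\big)\le c_1+C\bar\sigma.$$

The nonzero eigenvalues of $FF^\top/t$ lie in $[1/(2L),C]$. By the Davis–Kahan theorem, $W^\top F/\sqrt t$ is well conditioned. Hence so is $S_0=W^\top F/\sqrt t+O(\lambda^{-1/2})$. By (3), $Q_0$ is $\bar\sigma$-admissible. Lemma A.1 also gives $\|Q_0^\top\Sigma_uV\|\le C$.

**Step 2: The projection.** From now on, $t$ is the size of the calibration batch. On part 1, $Q$ has the form (3), so it is $\sigma$-admissible. Moreover,

$$S_b=S_0\langle ff^\top\rangle_1V^\top\Pi_bV+O(\bar\sigma)$$

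is well conditioned, and

$$\|Q_0^\top\Sigma_uQ\|\le C\|Q_0^\top\Sigma_u\bar X\|/\sqrt t\le C. \tag{4}$$

For later observations, $\|\xi_b\|_{\psi_2}\le C\sigma$. On parts $i=2,3$, each matrix

$$\langle z_bz_{b'}^\top\rangle_i=S_b\langle ff^\top\rangle_iS_{b'}^\top+O(\sigma)$$

is well conditioned. By (3), $\hat D_2$ is $\sigma$-admissible.

**Step 3: The regression.** Put $D=VS_1^{-1}$, which is $\sigma$-admissible, and

$$\zeta=\bar x-Dz_1=\lambda^{-1/2}u-D\xi_1.$$

Then

$$P^\top(\hat D_i-D)=\sum_{(\Pi,v)}\langle P^\top\Pi\zeta v^\top\rangle_i\,\langle z_1v^\top\rangle_i^{-1}.$$

We use this for $(P,i)=(Q_0,2)$, $(D,2)$ and $(\hat D_2,3)$. In each case $P$ is determined before part $i$, and admissibility gives $\|P^\top\Pi\zeta\|_{\psi_2}\le C\bar\sigma$. The first average therefore has standard deviation at most $C\bar\sigma/\sqrt t$.

In corrected mode its mean is zero, because $\Pi\zeta$ is centered and independent of $v$. In plain mode its mean is

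$$\lambda^{-1}P^\top\Sigma_uQ-P^\top D\,\mathbb E\xi_1\xi_1^\top=O(\sigma^2).$$

For $P=Q_0$ this uses (4). For the other two choices it uses $\sigma$-admissibility.

Let $M=Q_0^\top D=S_0S_1^{-1}$ and $\Gamma=D^\top D=(S_1S_1^\top)^{-1}$. Since

$$\hat D_2^\top\hat D_3-\Gamma=(\hat D_2-D)^\top D+\hat D_2^\top(\hat D_3-D),$$

the three cases control both $\hat M-M$ and $\hat\Gamma-\Gamma$. By Chebyshev's inequality, these errors are below any fixed small constant except with probability $C/t$. Add this requirement to $\mathcal E$.

The map $(M,\Gamma)\mapsto G=(M\Gamma^{-1}M^\top)^{-1/2}M$ is Lipschitz on that neighborhood. Also $M\Gamma^{-1}M^\top=S_0S_0^\top$, so $GS_1=R$. Thus $\hat f=ARf+\xi$ with $A=\hat GG^{-1}$ and $\xi=\hat G\xi_1$, and the stated bounds on $A$ and $\xi$ follow.

**Step 4: The noise moments.** For $b=2,3$, put

$$e_b=z_1-S_1S_b^{-1}z_b=\xi_1-S_1S_b^{-1}\xi_b.$$

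Joint cumulants are multilinear, and they vanish when their arguments split into independent groups. So for $j\ge2$, the joint cumulant of $(e_2,e_3,\dots,e_3)$ equals the $j$-th cumulant of $\xi_1$. Next,

$$\hat e_b-e_b=-\langle e_bz_{b'}^\top\rangle_2\,\langle z_bz_{b'}^\top\rangle_2^{-1}z_b.$$

Since $e_b$ is centered and independent of $z_{b'}$, the first average is $O(\sigma/\sqrt t)$ in every fixed $L^q$.

On $\mathcal E$, the empirical moments of $(\hat e_2,\hat e_3)/\sigma$ up to order $\ell$ therefore differ from the population moments of $(e_2,e_3)/\sigma$ by $O(t^{-1/2})$ in every fixed $L^q$. The conversions between moments and cumulants are polynomial, so they preserve this bound. The matrix $\hat G$ is bounded, and projecting onto a ball containing $m_j$ cannot increase the error. Hence $\mathbb E[|\hat m_j-m_j|;\mathcal E]\le C\sigma^j/\sqrt t$. ∎

### A.3 Proof of Proposition 2.5

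Choose $c_0$ so small that the finitely many weights used pointwise below are at most $\sigma^{-1/4}$ on the support of $\chi$, for small $\sigma$.

**Step 1: Removing $A$.** Let $A_s=I+s(A-I)$ for $s\in[0,1]$. The score in $s$ of the law of $(A_sf,y)$, evaluated at $(A_sf,y)$, is at most $\mathsf w\|A-I\|$. This path therefore has Hellinger length at most $C\|A-I\|$. Adding independent noise does not increase Hellinger distance, so we may assume $A=I$.

**Step 2: Expansion.** On the support of $\chi$, we have $p(f+v,y)\le2p(f,y)$ whenever $|v|\le\sqrt\sigma$. For $|\alpha|\le\ell$, the Taylor expansion of $\partial^\alpha p(f+v,y)$ to order $\ell-|\alpha|$ thus has remainder at most $\mathsf w|v|^{\beta-|\alpha|}p(f,y)$.

Put $U_\alpha=\partial^\alpha(\kappa_\sigma*p)/p$. The moment conditions on $\kappa$ give

$$|U_\alpha-\partial^\alpha p/p|\le\mathsf w\sigma^{\beta-|\alpha|}\quad(|\alpha|\le\ell),\qquad|U_\alpha|\le\mathsf w\sigma^{\beta-\ell-1}\quad(|\alpha|=\ell+1). \tag{5}$$

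For the second bound, place one derivative on $\kappa_\sigma$ and use that this derivative integrates to zero.

It follows that $|\operatorname{div}J|\le\mathsf w\sigma^2p\le p/2$. Each $\pi_s$ in (2) is therefore a probability density between $p/2$ and $3p/2$.

Expand $p(f-\xi,y)$ on the event $|\xi|\le\sqrt\sigma$. The truncation changes the moments of $\xi$ by less than any power of $\sigma$. Using $\mathbb E\xi=0$ and (5), we obtain

$$\mathbb E\big[p(f-\xi,y);\,|\xi|\le\sqrt\sigma\big]=\pi_0+O(\mathsf w\sigma^\beta p)\qquad\text{when }|f|^2+y^2<\sigma^{-2c_0}.$$

The truncated mass is $O(\sigma^{2\beta})$. So is the mass outside this region, under both $\tilde p$ and $\pi_0$. Hence

$$\mathrm H(\tilde p,\pi_0)\le C\sigma^\beta. \tag{6}$$

If $\beta\le2$, then $J=0$ and $\pi_0=p$, which proves the first claim.

**Step 3: An estimated flow.** Let $\beta>2$, and let hats denote quantities built from $(\hat p,\hat m)$. The field $\hat v_s=\hat J/\hat\pi_s$ is $C^2$ and compactly supported in $f$, so it generates diffeomorphisms $\Phi_s$. Define

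$$\mathcal R_s=\frac{\partial_s\pi_s+\operatorname{div}(\pi_s\hat v_s)}{\pi_s},\qquad\varphi_s=\sqrt{(\pi_s\circ\Phi_s)\det\nabla\Phi_s}.$$

Liouville's formula gives $\partial_s\varphi_s=\frac12(\mathcal R_s\circ\Phi_s)\varphi_s$. Since $\pi_1=p$, a change of variables yields

$$\mathrm H\big((\Phi_1)_\#\pi_0,p\big)=\|\varphi_1-\varphi_0\|_{L^2}\le\frac12\int_0^1\|\mathcal R_s\|_{L^2(\pi_s)}\,ds. \tag{7}$$

**Step 4: The residual.** Write

$$\rho=\frac{\operatorname{div}J}{p},\qquad\hat\rho=\frac{\operatorname{div}\hat J}{\hat p},\qquad\hat\nu=\frac{\hat J}{\hat p},\qquad\theta=\frac{1+(1-s)\rho}{1+(1-s)\hat\rho}.$$

Then $\partial_s\pi_s=-p\rho$ and $\pi_s\hat v_s=p\theta\hat\nu$. Differentiating gives

$$\frac{\pi_s}{p}\mathcal R_s=\frac{\hat\rho-\rho}{1+(1-s)\hat\rho}+\theta\,\hat\nu\cdot\nabla\log\frac p{\hat p}+\hat\nu\cdot\nabla\theta.$$

By (5), $|\hat\nu|\le\mathsf w\sigma^2$ and $|\nabla\hat\rho|\le\mathsf w$. Therefore

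$$|\mathcal R_s|\le\mathsf w\Big(|\hat\rho-\rho|+\sigma^2|\nabla\hat\rho-\nabla\rho|+\sigma^2|\nabla\log\hat p-\nabla\log p|\Big).$$

Each term of $\rho$ is a product of an entry of $m_j$, a derivative of $\chi$ of order zero or one, and some $U_\alpha$ with $1\le|\alpha|\le j$. To differentiate it, use $\partial_iU_\alpha=U_{\alpha+e_i}-U_\alpha\partial_i\log p$.

By (5), terms with $|\alpha|=\ell+1$ contribute at most $\mathsf w\sigma^\beta$ to $\sigma^2\nabla\rho$, and likewise with hats. Subtracting the other terms one factor at a time gives

$$|\mathcal R_s|\le\mathsf w\Big(|\hat m-m|+\sigma^\beta+\sum_{1\le|\alpha|\le\ell}\sigma^{2\vee|\alpha|}\Big|\frac{\partial^\alpha\hat p}{\hat p}-\frac{\partial^\alpha p}p\Big|\Big).$$

Let $\eta=\mathrm H(\hat p,p)$. By Lemma A.2,

$$\|\mathcal R_s\|_{L^2(\pi_s)}\le C\Big(|\hat m-m|+\sigma^\beta+\sum_{j=2}^\ell\sigma^j\eta^{1-j/\beta}\Big).$$

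Each summand is a weighted geometric mean of $\sigma^2\eta^{1-2/\beta}$ and $\sigma^\beta$. Combine this with (6) and (7), noting that $\Phi_1$ preserves Hellinger distance. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

We may assume $r_a\le1$, $\bar\sigma\le c$ and $T_0\ge C$, since otherwise the bound is trivial.

The calibration used in epoch $i$ has batch size $t_i\asymp T_0+2^i$. Put $\sigma_i=\sigma(t_i)$. The distinct batch sizes grow geometrically, so all the events of Proposition 2.4 hold except with probability $C/T_0$.

Condition on the pilot, which fixes $R$. We construct an oracle stream epoch by epoch. Given the past of both streams, the outputs of epoch $i$ are i.i.d. with some law $q_i$. Couple them maximally with i.i.d. samples from $p_R$. The oracle stream so built has law $p_R^{\otimes n}$. The conditional probability of disagreement in epoch $i$ is at most $2^{i/2}\mathrm H(q_i,p_R)$.

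If the streams agree before epoch $i\ge1$, then $\hat p$ equals the estimator $\hat p^{\,\mathrm{or}}$ computed from the preceding oracle epoch. Since $p_R\in\mathcal P$, Jensen's inequality gives, in corrected mode,

$$\mathbb E\big[\mathrm H(\hat p,p_R)^{1-2/\beta};\text{ agreement so far}\big]\le\mathbb E\,\mathrm H(\hat p^{\,\mathrm{or}},p_R)^{1-2/\beta}\le C2^{-i\gamma(1-2/\beta)}.$$

For $i=0$ the final bound is trivial.

Apply Propositions 2.4 and 2.5, the latter to $p_R$. The probability that the first disagreement occurs in epoch $i$, with a good calibration, is at most

$$C\big\{\bar\sigma+2^{i/2}\sigma_i^\beta+\mathbf 1_{\beta>2}\,2^{ia}\sigma_i^2\big\}.$$

In plain mode, the calibration bias $\sigma_i^2$ has been absorbed into $\sigma_i^\beta$. Since $a\ge1/\beta$, we have $2^{i/2}\sigma_i^\beta\le(2^{ia}\sigma_i^2)^{\beta/2}$. Moreover,

$$2^{ia}\sigma_i^2\asymp\frac{2^{ia}}\lambda+\frac{2^{ia}d}{(T_0+2^i)\lambda^2}.$$

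As $0<a<1$, the first term grows geometrically. The second grows geometrically until $2^i\asymp T_0$ and then decays geometrically. Summing over $2^i\le n$ bounds the total probability of disagreement by $\delta$.

If $O$ is an independent Haar matrix, then $OR$ is Haar distributed. This proves the theorem.

For the corollary, use the same coupling and give both learners the same random seed. Proposition 2.5, applied with smoothness $\beta\wedge2$, couples one further uncorrected pair $(\hat f,y)$ with an independent draw from $p_R$. The additional failure probability is at most $C\delta$. ∎

### A.5 Proof of Theorem 3.6

**Part (ii).** Take $\mathcal M=0$ and compare two models:

- $f\sim N(0,I_k)$ and $u\sim N(0,I_d+VV^\top)$;
- $f\sim N(0,(1+1/\lambda)I_k)$ and $u\sim N(0,I_d)$.

The observed data have the same law in both. The two oracle laws are rotation invariant. By the central limit theorem for $\sum_t|f_t|^2$, they stay apart in total variation when $\liminf\sqrt n/\lambda>0$. No output law can approach both.

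**Part (i).** Write $T=T_0+n$, and suppose $\sigma(T)^2\ge\epsilon n^{-a}$ for a fixed $\epsilon\in(0,1]$. We construct a prior and a bounded loss for which one oracle rule beats every rule based on the observed data by a fixed margin. If the distance in (1) tended to zero along a subsequence, applying the oracle rule to the outputs would contradict this margin.

**Step 1: The factor density.** Choose nonzero smooth functions $\vartheta_1,\dots,\vartheta_k$ with disjoint compact supports in $(\sqrt k,\infty)$. Scale them so that

$$p_0(f)=\phi(f)\Big(1+\sum_{l=1}^kf^{(l)}\vartheta_l(|f|)\Big)\ge\tfrac12\phi(f),$$

where $f^{(l)}$ is the $l$-th coordinate. By symmetry, $p_0$ is a density and

$$\mathbb E\big[f\,\vartheta_l(|f|)\big]=\mu_l\,\mathbf e_l \tag{8}$$

for constants $\mu_l>0$, with $\mathbf e_l$ the standard basis. Draw all $T$ factors from $p_0$, and collect them in $F\in\mathbb R^{T\times k}$.

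**Step 2: The regression function.** Divide $[0,1]^k$ into cells of side $h$. In the cell centered at $v$, place the bump $h^\beta\Psi((f-v)/h)$, where $\Psi\neq0$ is smooth and compactly supported in $(-\frac12,\frac12)^k$.

- If $\beta>2$, take $1/h=\lceil n^{1/(2\beta+k)}\rceil$. Let $\psi_1,\dots,\psi_N$ be the $N=h^{-k}$ bumps.
- If $\beta\le2$, take $1/h=\lceil n^{1/(2\beta)}\rceil$. Let $N=1$, and let $\psi_1$ be the sum of all the bumps.

In both cases the cells belonging to $\psi_j$ have total volume $1/N$, and

$$nh^{2\beta}\asymp N,\qquad\sqrt N/h^2\asymp n^a. \tag{9}$$

Let $\mathcal M=\sum_j\omega_j\psi_j$, with independent uniform signs $\omega_j$. Given the factors and labels, the signs are independent with means

$$\tau_j=\tanh\Lambda_j,\qquad\Lambda_j=\sum_{i=1}^ny_i\psi_j(f_i).$$

Here and below, sums over $i$ run over the labeled samples.

**Step 3: The loadings.** Let $u\sim N(0,I_d)$. If $d\le T\lambda$, fix $B$ with $B^\top\Pi_bB=\lambda I_k/3$, and put $W=I_k$.

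If $d>T\lambda$, generate $x=\tilde Bf+u$, where $\tilde B$ has i.i.d. $N(0,\lambda/d)$ entries. Put

$$W=(\tilde B^\top\tilde B/\lambda)^{1/2}=I_k+O_P(d^{-1/2})=I_k+O_P(n^{-1/2}).$$

This is our model with loadings $\tilde BW^{-1}$ and factors $Wf$. For large $L$, it satisfies all the assumptions with prior probability tending to one. The exceptional event changes bounded risks by $o(1)$.

Let $X$ collect all the covariates. We bound the Fisher information of the law of $X$ given $F$ in a direction $\dot F$. In the first case it equals $\lambda|\dot F|^2$.

In the second case, integrate out $\tilde B$. The $d$ rows of $X$ are then i.i.d. $N(0,\Omega)$ with $\Omega=I_T+\frac\lambda dFF^\top\succeq I_T$. The information is

$$\frac d2\big|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\big|^2\le\frac{2\lambda^2}d|F|^2|\dot F|^2.$$

In both cases it is at most

$$4\,\sigma(T)^{-2}\big(1+|F|^2/T\big)|\dot F|^2. \tag{10}$$

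**Step 4: Observed data cannot locate $\tau$.** Let $\hat\tau\in[-1,1]^N$ be any randomized function of $(X,y)$. Fix $j$, and define

$$v_i=h^2y_i\nabla\psi_j(f_i),\qquad\mathcal D=\sum_iv_i\cdot\nabla_{f_i},\qquad\mathcal S=\sum_i\operatorname{div}v_i+\mathcal D\log\mathsf p,$$

where $\mathsf p$ is the joint density of $(F,y,X)$ given $\omega$. Each $v_i$ is compactly supported in $f_i$. Integration by parts therefore gives $\mathbb E[\mathcal D\Theta]=-\mathbb E[\Theta\mathcal S]$ for bounded $\Theta$ that is Lipschitz in $F$.

Take $\Theta$ to be $\tau_j-\hat\tau_j$ clipped to $[-\varrho,\varrho]$. Since $\mathcal D\hat\tau_j=0$,

$$\mathbb E\big[\mathbf 1\{|\tau_j-\hat\tau_j|<\varrho\}\,\mathcal D\tau_j\big]\le\varrho\,\mathbb E|\mathcal S|. \tag{11}$$

On the left,

$$\mathcal D\tau_j=(1-\tau_j^2)\cdot h^2\sum_iy_i^2|\nabla\psi_j(f_i)|^2\ge0.$$

By (9), $\mathbb E\Lambda_j^2\le C$. Given $\omega$, the second factor has mean of order one and variance $O(h^{2\beta})$. So $\mathcal D\tau_j\ge c$ with probability at least $3/4$, for large $n$.

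On the right, split $\mathcal S$ into the score of $X$ given $F$ and a remainder. With $p_\omega$ the density of $(f,y)$, the remainder is

$$\sum_i\frac{\operatorname{div}(p_\omega v_i)}{p_\omega}(f_i,y_i).$$

Given $\omega$, its terms are independent and centered. Each is at most $Ch^\beta(1+\varepsilon_i^2)$ and vanishes outside the cells of $\psi_j$. The remainder thus has bounded second moment.

By (10), the score of $X$ has second moment at most $Ch^2/\sigma(T)^2$. By (9), this is at most $C\sqrt N/\epsilon$. Hence $\mathbb E\mathcal S^2\le C\sqrt N/\epsilon$.

Take $\varrho^2=c\epsilon/\sqrt N$ with $c$ small. Then (11) gives $\mathbb P(|\hat\tau_j-\tau_j|\ge\varrho)\ge1/2$ for every $j$. The fraction of indices with $|\hat\tau_j-\tau_j|\ge\varrho$ is therefore at least $1/4$ with probability at least $1/3$. Consequently,

$$\mathbb P\big(|\hat\tau-\tau|^2\ge c\epsilon\sqrt N\big)\ge\tfrac13. \tag{12}$$

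**Step 5: The oracle can locate $\tau$.** The oracle sees $f_i^{\rm o}=RWf_i$ and $y_i$, with $R$ an unknown Haar matrix. Let $\hat R$ have columns

$$\frac1{n\mu_l}\sum_if_i^{\rm o}\,\vartheta_l(|f_i^{\rm o}|).$$

The map $f\mapsto f\vartheta_l(|f|)$ is Lipschitz and commutes with rotations. By (8), $\hat R=R(I+O_P(n^{-1/2}))$. Thus $\hat R^\top f_i^{\rm o}=Af_i$, where $A=I+O_P(n^{-1/2})$ depends only on $F$ and $W$. The oracle rule is

$$\tilde\tau_j=\tanh\sum_iy_i\psi_j(Af_i).$$

Fix $K$ and work on the event $\|A-I\|\le Kn^{-1/2}$. Since $n^{-1/2}=o(h)$, the difference $\psi_j(Af_i)-\psi_j(f_i)$ vanishes for large $n$ unless $f_i$ lies in a cell of $\psi_j$. There it is at most $CKh^{\beta-1}n^{-1/2}$.

Let $n_j$ count the labeled factors in those cells. Given $F,W,\omega$, the second moment of $\tilde\tau_j-\tau_j$ is at most

$$\frac{CK^2}{nh^2}\big\{n_jh^{2\beta}+(n_jh^{2\beta})^2\big\}.$$

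The braces have bounded expectation by (9). Since $a<1$,

$$|\tilde\tau-\tau|^2=O_P\Big(\frac N{nh^2}\Big)=O_P\big(\sqrt N\,n^{a-1}\big)=o_P(\sqrt N). \tag{13}$$

**Step 6: A bounded loss.** For any rule $\hat\tau$, observed or oracle, write

$$|\hat\tau-\omega|^2=|\tau-\omega|^2+Z+Y,\qquad Z=|\hat\tau-\tau|^2,\qquad Y=2(\hat\tau-\tau)^\top(\tau-\omega).$$

Given $F$, $y$ and $\hat\tau$, the variable $Y$ is centered with variance at most $4Z$.

If $N=1$, use the loss $(\hat\tau-\omega)^2$. By (12) and (13), every observed rule has risk at least $c\epsilon-o(1)$ above that of the oracle rule.

If $\beta>2$, then $N\to\infty$. Use the loss $\arctan\mathcal L(\hat\tau)$, where

$$\mathcal L(\hat\tau)=N^{-1/2}\big(|\hat\tau-\omega|^2-\mathbb E|\tau-\omega|^2\big).$$

We first show that $\mathcal L(\tau)$ is tight. Resampling one $\omega_j$ changes one bounded term of $|\tau-\omega|^2$. Resampling one pair $(f_i,\varepsilon_i)$ changes at most two terms, by $O(h^\beta)$ in $L^2$. The Efron–Stein inequality and (9) give $\operatorname{Var}\mathcal L(\tau)\le C$.

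By (13), $\mathcal L(\tilde\tau)=\mathcal L(\tau)+o_P(1)$. For an observed rule, the conditional Chebyshev inequality gives

$$\mathbb P\big(Y<-Z/2-N^{1/4}\big)\le2N^{-1/4}.$$

So, uniformly over such rules,

$$\mathcal L(\hat\tau)\ge\mathcal L(\tau)+\frac Z{2\sqrt N}-o_P(1).$$

By (12), with probability at least $1/6$ we have both $|\mathcal L(\tau)|\le C$ and $Z\ge c\epsilon\sqrt N$. The function $\arctan$ is bounded, Lipschitz and increasing, with derivative bounded below on compact sets. The risk gap is therefore again at least $c\epsilon-o(1)$. ∎

### A.6 Proof of Theorem 3.1

**Sufficiency.** For $\beta>2$, Lemma A.3 gives $\gamma=\beta/(2\beta+k)$, and

$$\frac12-\gamma\Big(1-\frac2\beta\Big)=\frac{k+4}{4\beta+2k}.$$

So for every $\beta>1$, the exponents in Theorems 3.1 and 3.2 agree. We also have $\bar\sigma^2\le r_a/(n\wedge T_0)^a$. The condition on $T_0$ then gives $\bar\sigma\log(2n)\le C\sqrt{r_a}$, and Theorem 3.2 proves sufficiency in (i). For (ii), use plain mode with smoothness $\beta\wedge2$, whose exponent is $a\vee\frac12$.

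**Necessity.** Suppose $r_a\not\to0$, and pass to a subsequence on which one of its two terms is bounded below.

If this term is $n^a/\lambda$, apply Theorem 3.6(i) directly.

Otherwise let $n'=n\wedge T_0$, which tends to infinity. The first $n'$ outputs of a filter depend only on the warm-up and the first $n'$ labeled pairs. Since $T_0+n'\le2T_0$,

$$(n')^a\,\sigma(T_0+n')^2\ge\frac{(n\wedge T_0)^a\,d}{2T_0\lambda^2}$$

is bounded below. By Theorem 3.6(i), these outputs already violate the oracle property. Total variation cannot increase under marginalization, so the full stream violates it too.

This proves necessity in (i). The model in (ii) is larger, so it also proves necessity in (ii) for $\beta\le2$. Finally, if $\beta>2$ and $d=O(T_0\lambda)$, then $r_{1/2}\asymp\sqrt n/\lambda$, and Theorem 3.6(ii) applies. ∎
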